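\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Randomized opinion dynamics with hidden agents:\\ influence estimation from silences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Friedkin--Johnsen dynamics with gossip interactions, and ask how much an agent $j$ influences another agent, or the population, when the rest of the network is hidden. Influence means the shift of the expected steady-state opinions caused by making $j$ stubborn. We show that it can be learned without any intervention, on every stable network in which the opinion of $j$ fluctuates, provided that updates are asynchronous. The data are snapshots without time stamps. Each contains the opinion of $j$, a possibly one-bit reading of the target, and a flag telling whether $j$ was active since the previous snapshot. In steady state, under nondegeneracy conditions, the flag can be read off the opinion of $j$. If agents are active with known probability $\beta<1$ and snapshots are taken with known probability $\rho$, an explicit estimator reaches accuracy $\epsilon$ with
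\[
\widetilde O\left(\frac{\rho/\beta+(\beta/\rho)^3}{(1-\beta)\,\epsilon^2}\right)
\]
snapshots. Apart from logarithms, the omitted factor depends only on the relaxation time and on the size of the updates of $j$, and not on the number of agents. For independent activations, one-bit readings and polynomially small $\epsilon$, this rate is optimal up to logarithmic factors, already on networks with logarithmic relaxation time. With synchronous updates influence is in general not identifiable, and even with asynchronous updates the means and covariances of the observed opinions need not determine it.
\end{abstract}

\section{Introduction}

Models of opinion formation are often used to answer questions about interventions: who should be recruited as an influencer, and how far will the others move? For linear models, such as that of Friedkin and Johnsen (F\&J) \cite{FJ}, these questions are well understood once the network is known \cite{Yildiz,Vassio}. Since it rarely is, a line of research aims at estimating it from opinion data; see the survey \cite{survey}.

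Classical procedures either fit a complete trajectory with known interaction times, or compare the equilibria reached on many topics \cite{Wai,survey}. Ravazzi, Hojjatinia, Lagoa and Dabbene \cite{RHLD,RHLD2} opened a third route for the gossip version of the F\&J model \cite{RFTI}. There the opinions never settle, and their oscillations on a single topic can be exploited through a Yule--Walker equation, even if observations are missing at random. Near-optimal rates for the analogous autoregressive problem are given in \cite{Dalle}. In these works every agent has to be observed from time to time, and observations are paired according to their time indices.

When most agents are \emph{never} observed, the nature of the problem changes. Two opinions may move together because one drives the other, or because hidden agents drive both. Confounding is a basic obstacle in observational studies of social influence \cite{ST}. Positive results for linear dynamics typically restrict the hidden part. They assume a random graph with regular weights \cite{Matta}, or few hidden components and generic parameters \cite{Geiger}, or hidden nodes that inject no noise \cite{Nozari,Tyloo}. Computing responses from correlations requires the whole state \cite{Baldovin}. Instrumental-variable methods tolerate confounding, but they need an additional observed process that is known to be a valid instrument \cite{Mogensen,Pennig,Garcez}.

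This paper shows that in asynchronous gossip dynamics every fluctuating agent carries her own instrument. Whether she is active is decided by chance, and while she is silent she acts on the others exactly as a stubborn agent would. From these short spontaneous experiments we obtain an exact formula for her long-run influence, which accounts for all hidden paths and feedback loops (Theorem~\ref{thm:id}). The formula requires no sparsity, no genericity and no time stamps, and the strength of the instrument has a universal lower bound. It leads to an estimator whose sample complexity does not depend on the size of the network (Theorem~\ref{thm:upper}), and to predictions for interventions on groups (Corollary~\ref{cor}). For independent activations, one-bit readings and high accuracy, we prove that the dependence on the activation rate, the sampling rate and the accuracy is optimal up to logarithms (Theorem~\ref{thm:lower}).

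Several ingredients have precedents. Ratios of time-integrated covariances with an instrument were used by Mogensen \cite{Mogensen}, whose formula is the closest to ours in form. The likelihood-ratio method \cite{RW} expresses the response to a change of a rate as a correlation with a centered event count. In neuroscience, refractory periods have served as instruments in stimulation experiments \cite{Lepperod}. To our knowledge, the identity for untimed snapshots, the bound on the strength of the instrument and the resulting minimax rate are new.

\section{Problem formulation}

\subsection{F\&J dynamics with random interactions}

Let $\V=\{1,\dots,n\}$, $n\ge2$. Agent $i$ has an opinion $x_i(k)\in[-1,1]$, a prejudice $u_i\in[-1,1]$, a susceptibility $\lambda_i\in[0,1]$ and weights $W_{il}\in[0,1]$. At each step $k$ a random set $\V_k$ of agents is active, and each agent $i$ draws a partner $\theta_i$, equal to $l$ with probability $P_{il}$. The active sets and the partners are all independent. Inactive agents keep their opinions, while an active agent $i$ adds to hers the increment
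\begin{equation}\label{eq:dyn}
\Delta_i(k)=\lambda_i\big((1-W_{i\theta_i})x_i(k)+W_{i\theta_i}x_{\theta_i}(k)\big)+(1-\lambda_i)u_i-x_i(k).
\end{equation}
We consider two activation schemes, each with an associated constant $\kappa$:
\begin{itemize}
\item[(U)] $\V_k$ is uniform among the sets of size $\beta n$, and $\kappa=n/(n-1)$;
\item[(I)] agents are active independently with probability $\beta$, and $\kappa=1$.
\end{itemize}
Except in Example~\ref{ex:sync}, we assume $0<\beta<1$. In both schemes, for $i\ne j$,
\begin{equation}\label{eq:kappa}
\Prob(i\in\V_k\mid j\notin\V_k)=\kappa\beta,\qquad 1\le\kappa\le2,\qquad \kappa(1-\beta)\le1 .
\end{equation}
The model of \cite{RHLD} is scheme (U), with partners uniform among the neighbors in a graph and $W$ row-stochastic.

Let $\Lambda=\diag(\lambda)$, let $\circ$ denote the entrywise product, and put
\[
L=I-\Lambda+\Lambda\big(\diag((P\circ W)\1)-P\circ W\big),\qquad \overline A=I-\beta L .
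\]
Then $\E[\Delta(k)\mid x(k)]=(I-\Lambda)u-Lx(k)$, and $I-L$ is nonnegative with row sums $\lambda_i$. As in \cite{RHLD}, we assume throughout that the network is \emph{stable}: from every agent, a path along positive entries of $P\circ W$ leads to an agent with $\lambda_i<1$. Then $G=L^{-1}=\sum_{r\ge0}(I-L)^r$ exists, and the dynamics has a unique steady state, with mean $\overline x=G(I-\Lambda)u$ and covariance $\Sigma$.

Only two features of the network enter our bounds:
\[
\tau\ge\|G\|_\infty,\qquad q_j=\E[\Delta_j(k)^2]\ \text{ in steady state}.
\]
The number $\tau\ge1$ bounds the relaxation time, measured in updates per agent. If $\lambda_{\max}<1$ one can take $\tau=1/(1-\lambda_{\max})$, whatever the graph. The number $q_j$ is positive exactly when the opinion of $j$ fluctuates (see Lemma~\ref{lem:basic}).

We define the \emph{influence of $j$ on $i$} as
\[
H_{ij}=G_{ij}/G_{jj}.
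\]
The name is justified by the following standard fact, proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop:int}
If the agents of a set $K$ are made stubborn with opinions $v\in[-1,1]^K$, the expected opinions converge to
\[
\overline x+H_{\V K}H_{KK}^{-1}(v-\overline x_K).
\]
The matrix $H_{\V K}H_{KK}^{-1}$ is nonnegative with row sums at most one, and $\|H_{KK}^{-1}\|_\infty\le2\tau$.
\end{proposition}

In particular, $H_{ij}\in[0,1]$ is the shift of $i$ per unit shift imposed on $j$. Its sum over $i$ is the harmonic influence centrality of \cite{Vassio}.

\subsection{Observation model}

Each step is a sampling time with probability $\rho\in(0,1]$, independently of everything else. The sampling times $t_1<t_2<\cdots$ are \emph{not} recorded. Fix a source agent $j$ and a probability vector $\pi$ on $\V$. The data consist of:
\begin{itemize}
\item the opinions $x_j(t_s)$ of the source;
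\item readings $X_s\in[-1,1]$, generated from $x(t_s)$ with fresh randomness and with conditional mean $\pi^\top x(t_s)$;
\item flags $S_s$, equal to $1$ if $j$ is inactive at all the steps $t_s,\dots,t_{s+1}-1$, and to $0$ otherwise.
\end{itemize}
For instance, $X_s$ may be the exact opinion of an agent $i$, or a $\pm1$ answer given by $i$, or a $\pm1$ answer given by an anonymous random respondent. This is the intermittent scheme of \cite{RHLD}, restricted to two signals and deprived of time stamps. If agents $i$ and $j$ are instead sampled independently, as in the second scheme of \cite{RHLD}, one keeps the steps at which both are seen.

We assume that $\beta,\rho,\kappa$ are known, while $P,W,\Lambda,u$ are not. The goal is to estimate
\[
h=\textstyle\sum_i\pi_iH_{ij}.
\]

The flags may come from an activity log. In many cases they are already contained in the opinions.

\begin{proposition}\label{prop:flag}
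Assume steady state, $q_j>0$, $\lambda_j<1$, and one of the following:
\begin{itemize}
\item[(a)] $W_{il}<1/2$ for all $i\ne l$;
\item[(b)] one agent is active at each step, and $W_{il}<1$ for all $i\neq l$;
\item[(c)] every agent has at least two possible partners, and $W$ lies outside a null subset of the row-stochastic matrices supported on the graph of $P$.
\end{itemize}
Then, almost surely, $S_s=1$ if and only if $x_j(t_{s+1})=x_j(t_s)$.
\end{proposition}

The proof is in Appendix~\ref{app:A}. None of these conditions is needed when flags are recorded.

\section{Influence estimation}

\subsection{Proposed approach}

The mechanism is easiest to see in scheme (I) with $\rho=1$. Knowing that $j$ is silent at step $0$ changes the conditional mean of $x(1)$, given $x(0)$, by a multiple of the coordinate vector $e_j$. The accumulated effect on all later opinions is therefore a multiple of $\sum_k\overline A^ke_j=Ge_j/\beta$. The multiplier depends on the hidden agents, but it is the same for all coordinates, so it cancels in a ratio.

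Two difficulties remain. The multiplier must be kept away from zero. Moreover, when $\rho<1$, silence also indicates that the unrecorded gap between two snapshots was short, and this affects every agent. The next theorem deals with both. Put
\[
\omega=\rho+\beta-\rho\beta,\qquad p=\Prob(S_s=1)=\frac{\rho(1-\beta)}{\omega},
\]
\[
a_0=(\kappa-1)\omega,\qquad a_1=\frac{\kappa(1-\omega)+\omega}{p},\qquad a_2=\frac\omega\rho,\qquad a_3=\frac{\omega}{\rho p}.
\]
In steady state we index the snapshots by $s\in\mathbb Z$, with independent geometric gaps. For a random variable $g$, define the vector
\begin{equation}\label{eq:Psi}
\Psi(g)=a_0\E[g\,x(t_0)]+\E[g\,(a_1S_0-a_2)\,x(t_1)]+a_3\sum_{r\ge2}\E[g\,(S_0-p)\,x(t_r)].
\end{equation}

\begin{theorem}\label{thm:id}
Consider a stable network in steady state, with $\beta<1$. There is a scalar $\chi\ge q_j/16$ such that
\[
\Psi\big(x_j(t_0)-\overline x_j\big)=\kappa\chi\,Ge_j .
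\]
Hence, if $q_j>0$, this vector $\Psi$ satisfies $h=\pi^\top\Psi/\Psi_j$, and $h$ is determined by the law of the data.
\end{theorem}

The proof is given in Appendix~\ref{app:B}.

\subsection{Estimating the influence of one agent}

We truncate \eqref{eq:Psi} at a lag $M$ and replace expectations by time averages.
\begin{itemize}
\item From the data of the source alone, compute $g_s=x_j(t_s)-x_j(t_{s-M})$ and
\[
Z_s=a_0g_s+(a_1S_{s-1}-a_2)g_{s-1}+a_3\sum_{r=2}^M(S_{s-r}-p)g_{s-r}.
\]
\item Split the data into blocks of $3M+N_0$ consecutive snapshots. In each block compute
\begin{equation}\label{eq:ratio}
\frac{\sum_sZ_sX_s}{\sum_sZ_sx_j(t_s)},
\end{equation}
summing over the last $N_0$ snapshots (set the ratio to $0$ if it is undefined).
\item Return the median $\widehat h$ of these ratios.
\end{itemize}
With running sums, the cost is linear in the number of snapshots.

\subsection{Estimating the influence of a group}

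Suppose that opinions and flags are available for a panel $\mathcal S\subseteq\V$. Using each member as a source, we obtain estimates $\widehat H_{ij}$ for $i,j\in\mathcal S$, and estimates $\widehat h_j$ of $\pi^\top He_j$. By Proposition~\ref{prop:int}, the response of the target to an intervention on $K\subseteq\mathcal S$ is the row vector $\pi^\top H_{\V K}H_{KK}^{-1}$. We estimate it by $\widehat h_K\widehat H_{KK}^{-1}$.

The choice $\pi=e_i$, $K=\mathcal S\setminus\{i\}$ gives row $i$ of the effective network on the panel, that is, of the normalized Kron reduction \cite{DB} of $L$. When $\mathcal S=\V$, its entries are the direct weights $-L_{il}/L_{ii}$.

\section{Theoretical results}

We write $C,c$, possibly with subscripts, for positive absolute constants, and we set $\nu=1+\beta/\rho$.

\begin{theorem}\label{thm:upper}
Consider a stable network under scheme (U) or (I), with $\beta<1$, $\|G\|_\infty\le\tau$ and $q_j\ge q$, started from any initial opinions. Let $q,\epsilon\in(0,1]$ and $\delta\in(0,1)$, and put
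\[
\ell=C_0\,\tau\log\frac{2\tau\nu}{(1-\beta)q\epsilon},\qquad M=\lceil(1+\rho/\beta)\ell\rceil .
\]
With $2\lceil\log_2(1/\delta)\rceil+1$ equal blocks and a total of
\begin{equation}\label{eq:upper}
N\ \ge\ C\,\ell^4\,\frac{\rho/\beta+(\beta/\rho)^3}{(1-\beta)\,q\,\epsilon^2}\,\log\frac2\delta
\end{equation}
snapshots, we have $\Prob(|\widehat h-h|>\epsilon)\le\delta$.
\end{theorem}

Neither the number of agents nor their degrees appear in \eqref{eq:upper}. Collecting $N$ snapshots takes $\beta N/\rho$ updates per agent on average. For $\rho\ge\beta$, and for fixed $\tau$ and $\delta$, this is $\widetilde O(1/((1-\beta)q\epsilon^2))$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:upper}, suppose that $q_j\ge q$ for all $j\in\mathcal S$, and let $k\ge1$. Run the estimator with accuracy $\epsilon/(8k\tau)$ and failure probability $\delta/(2|\mathcal S|^2)$. With probability at least $1-\delta$,
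\[
\big\|\widehat h_K\widehat H_{KK}^{-1}-\pi^\top H_{\V K}H_{KK}^{-1}\big\|_1\le\epsilon
\quad\text{for all }K\subseteq\mathcal S\text{ with }|K|\le k .
\]
On the same event, the bound also holds for each target $e_i$, $i\in\mathcal S$.
\end{corollary}

Thus the response of the population to every choice of $k$ influencers from the panel can be predicted from the panel and one anonymous answer per snapshot. The number of snapshots grows only logarithmically with $|\mathcal S|$. Both results are proved in Appendix~\ref{app:C}.

The next theorem shows that both terms in \eqref{eq:upper} are necessary.

\begin{theorem}\label{thm:lower}
Consider scheme (I) in steady state, with $\beta<1$, $q\in(0,1]$ and $0<\epsilon\le1/30$. Suppose that an estimator based on $N$ snapshots is within $\epsilon$ of $H_{ij}$ with probability at least $3/4$, on every stable network with $\|G\|_\infty\le\tau$ and $q_j\ge q$.
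\begin{itemize}
\item[(a)] If $\tau\ge4$, then
\[
N\ge c\,\frac{\rho/\beta}{(1-\beta)\,\epsilon^2}.
\]
This holds even if all opinions, activations and times are observed exactly.
\item[(b)] Let $d=\lceil C_1\log(2\nu/(1-\beta))\rceil$. If the readings are $\pm1$ answers of agent $i$, and if $\tau\ge d+3$ and $\epsilon^2\le(1-\beta)(\rho/\beta)^3$, then
\[
N\ge\frac{c}{d^3}\,\frac{(\beta/\rho)^3}{(1-\beta)\,q\,\epsilon^2}.
\]
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:D}. In the setting of part (b), with $\tau=d+3$ and $q$ fixed, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax number of snapshots up to logarithmic factors. For $\rho\le\beta$ they also determine its dependence on $q$. The rate is smallest for $\rho\asymp\beta$, that is, when one samples about as often as an agent updates.

\section{Examples}

We first show that asynchrony cannot be dispensed with. We say that an agent \emph{copies} her partner if her susceptibility and her weights equal one.

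\begin{example}[Synchronous updates]\label{ex:sync}
Two stubborn agents, with $\lambda=0$, hold the opinions $\pm\sqrt q$. An agent $o$ copies one of them, chosen uniformly. Two agents $j$ and $j'$ copy $o$. We call these five agents the \emph{core}. Finally, agent $i$ copies $j$ with probability $r$, and $j'$ otherwise, so that $H_{ij}=r$.

If $\beta=1$, then $x_j\equiv x_{j'}$ in steady state. The law of the whole trajectory does not depend on $r\in[0,1]$, although $q_j>0$. Influence is therefore not identifiable.
\end{example}

The second example shows that a method based on means and lagged covariances, such as that of \cite{RHLD}, cannot in general be adapted to hidden agents.

\begin{example}[Mutual influence versus a common cause]
Take seven agents, with one activation per step. Four are stubborn, with opinions $\pm1$ and $\pm\gamma$. The agents $i,j,o$ have $\lambda=3/4$, weights $1/3$ and prejudice $0$, so their update is $x\leftarrow x/2+x_\theta/4$. Agent $o$ chooses herself with probability $1/2$, and each of $\pm1$ with probability $1/4$. Agents $i$ and $j$ choose each of $\pm\gamma$ with probability $1/4$. We complete the description in two ways.
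\begin{enumerate}
\item Agents $i,j$ choose each of $i,j$ with probability $1/4$, and $\gamma^2=145/532$. Then $H_{ij}=1/7$.
\item Agents $i,j$ choose $o$ with probability $1/2$, and $\gamma^2=124/532$. Then $H_{ij}=0$.
\end{enumerate}
The three means vanish. The covariance is the unique solution of the stationarity equations: $L\Sigma+\Sigma L^\top$ is diagonal, and $12\Sigma_{ll}=4\E[x_lx_{\theta_l}]+\E[x_{\theta_l}^2]$ for $l=i,j,o$. In both networks these give
\[
\Sigma_{ii}=\Sigma_{jj}=1/76,\qquad\Sigma_{ij}=1/532,\qquad\Sigma_{oo}=1/19,
\]
while $\Sigma_{io}=\Sigma_{jo}$ equals $0$ in the first network and $1/133$ in the second. In both, $\Sigma(e_i+e_j)$ and $\Sigma(e_i-e_j)$ are eigenvectors of $L$, with eigenvalues $3/8$ and $1/2$. Hence the lagged covariances $\overline A^k\Sigma$ agree on $\{i,j\}$ for every $k$.

By Proposition~\ref{prop:flag} and Theorem~\ref{thm:id}, the opinions of $i$ and $j$ nevertheless suffice to tell the two networks apart.
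\end{example}

\section{Concluding remarks}

In asynchronous gossip dynamics, the effect of making a fluctuating agent stubborn can be learned by watching her and the target, however large the hidden network is. The essential modeling assumption is that activations are independent of opinions.

Some questions remain open. We have not optimized the dependence on $\tau$, and the dependence on $q$ is shown to be sharp only for $\rho\le\beta$. The cubic lower bound concerns one-bit readings without time stamps, so richer data might allow a smaller exponent.

\begin{appendices}

\section{Proof of Propositions~\ref{prop:int} and~\ref{prop:flag}}\label{app:A}

Throughout the appendices $y=x-\overline x$, so that $\E[\Delta(k)\mid x(k)]=-Ly(k)$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $\|\overline A^k\|_\infty\le\tau(1-\beta/\tau)^k$. Two trajectories driven by the same draws satisfy $\E|x_i(k)-x_i'(k)|\le2\tau(1-\beta/\tau)^k$.
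\item[(b)] In steady state, $\E[(a^\top(x(1)-x(0)))^2]\ge\beta(1-\beta)\sum_ia_i^2q_i$ for all $a\in\mathbb R^n$.
\item[(c)] In steady state, $\Sigma_{ii}\le\tau e^{-\beta k/\tau}+(\beta k+\beta^2k^2)q_i$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $v=G\1$ satisfies $\1\le v\le\tau\1$ and $\overline Av=v-\beta\1\le(1-\beta/\tau)v$. Since $\overline A\ge0$, the first claim follows. The linear parts of the updates are independent nonnegative matrices with mean $\overline A$, which gives the second.

(b) By \eqref{eq:kappa}, two given agents are both active with probability $\beta-\kappa\beta(1-\beta)\ge0$. So the left side equals
\[
\kappa\beta(1-\beta)\sum_ia_i^2q_i+\big(\beta-\kappa\beta(1-\beta)\big)\E[(a^\top\Delta)^2].
\]

(c) Each increment of $x_i$ has second moment $\beta q_i$, and its conditional mean has norm at most $\beta\sqrt{q_i}$. Separating martingale and drift gives $\|x_i(k)-x_i(0)\|_2\le(\sqrt{\beta k}+\beta k)\sqrt{q_i}$. Half the square of the left side is $\Sigma_{ii}-(\overline A^k\Sigma)_{ii}$. Now use (a) and $|\Sigma_{il}|\le1$.
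\end{proof}

By (a), the nested images of $[-1,1]^n$ under the backward compositions of the updates shrink to a point almost surely. Hence the steady state is unique, and in steady state $x(0)$ is a function of the earlier draws \cite{DF}.

\begin{proof}[Proof of Proposition~\ref{prop:int}]
Let $J=\V\setminus K$. The matrix $I-L_{JJ}$ is nonnegative and Schur stable. So the expected deviation from $\overline x$ converges to the vector $z$ with $z_K=v-\overline x_K$ and $(Lz)_J=0$, that is, $z_J=-L_{JJ}^{-1}L_{JK}z_K$. The matrix $-L_{JJ}^{-1}L_{JK}$ is nonnegative, and its row sums are at most one because $L\1\ge0$. Moreover $z=G(Lz)=H_{\V K}a$, where $a_l=G_{ll}(Lz)_l$ and $|a_l|\le2\tau\|z_K\|_\infty$. This algebra is valid for every $z_K\in\mathbb R^K$. Hence $H_{KK}$ is invertible, and all claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flag}]
Let $F=\{i:q_i>0\}$. Agents outside $F$ are constant by Lemma~\ref{lem:basic}(c), and agents in $F$ have $\lambda_i>0$. We regard the updates as affine maps of $\mathbb R^F$.

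These maps are invertible. In case (a) their matrices are strictly diagonally dominant. In case (b) the determinant is a positive diagonal entry. In case (c), for each possible $F$ and each realization of the draws, the determinant is a polynomial in $W$. It is nonzero at a row-stochastic $W$ with $W_{i\theta_i}=0$ for all $i$, so it vanishes only on a null set.

Let $\mu$ be the stationary law on $\mathbb R^F$. By Lemma~\ref{lem:basic}(b), no affine hyperplane has mass one. The hyperplanes meeting the cube form a compact set, on which the mass is upper semicontinuous. Hence all hyperplanes have mass at most some $\mu_*<1$. For a hyperplane $\mathcal Z$, the conditional probability of $\{x_F(0)\in\mathcal Z\}$ given the last $k$ updates is the mass of a preimage of $\mathcal Z$, so it is at most $\mu_*$. By L\'evy's zero--one law it converges to the indicator of the event. Therefore $\mu(\mathcal Z)=0$.

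Now condition on a gap and on the draws made in it, and suppose that $j$ is active at least once. Then $x_j(t_{s+1})$ is an affine function of $x_F(t_s)$ whose coefficients are nonnegative and sum to at most $\lambda_j<1$. So the equality $x_j(t_{s+1})=x_j(t_s)$ confines $x_F(t_s)$ to a hyperplane, and has probability zero. The converse implication is obvious.
\end{proof}

\section{Proof of Theorem~\ref{thm:id}}\label{app:B}

Let $\alpha=\kappa\beta(1-\omega)/\omega$. Since $\omega\ge\beta$, \eqref{eq:kappa} gives $0\le\alpha\le1$. The matrix
\[
R=(I+\alpha L)^{-1}=\sum_{r\ge0}\frac{\alpha^r}{(1+\alpha)^{r+1}}(I-L)^r
\]
is nonnegative with row sums at most one, and $1/2\le R_{jj}\le1$. Define
\[
\chi(w)=(LRw)_j/R_{jj},\qquad\text{so that}\quad|\chi(w)|\le4\|w\|_\infty .
\]
The theorem follows from the next two lemmas, with $\chi=\chi(\Sigma e_j)$.

\begin{lemma}\label{lem:id}
Let $g$ be bounded, centered, and determined by the history up to $t_0$. With $w=\E[g\,y(t_0)]$ we have $\Psi(g)=\kappa\chi(w)Ge_j$.
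\end{lemma}

\begin{proof}
Let $\Phi=\sum_{r\ge1}\rho(1-\rho)^{r-1}\overline A^r$ be the mean transition matrix between snapshots. Every step after $t_0$ is sampled with probability $\rho$, so
\begin{equation}\label{eq:Phi}
\sum_{r\ge1}\Phi^r=\rho\sum_{k\ge1}\overline A^k=\rho(G/\beta-I).
\end{equation}
Let $L_0$ be $L$ with row $j$ replaced by zero. By \eqref{eq:kappa}, while $j$ is inactive the conditional mean of $y$ evolves according to the substochastic matrix $A_0=I-\kappa\beta L_0$. A gap is silent and of length $r$ with probability $\rho(1-\rho)^{r-1}(1-\beta)^r=p\omega(1-\omega)^{r-1}$. Put
\[
m=\omega\sum_{r\ge0}(1-\omega)^rA_0^rw,\qquad v=A_0m,\qquad\text{so that}\quad m=\omega w+(1-\omega)v .
\]
Then $\E[gS_0y(t_1)]=pv$ and $\E[g\,y(t_1)]=\Phi w$, and hence
\[
\E[g(S_0-p)y(t_r)]=p\,\Phi^{r-1}(v-\Phi w),\qquad r\ge1 .
\]
Since $g$ is centered and independent of $S_0$, we may replace $x$ by $y$ in \eqref{eq:Psi}. Using \eqref{eq:Phi},
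\begin{align*}
\Psi(g)&=(\kappa-1)\omega w+\big(\kappa(1-\omega)+\omega\big)v+\frac\omega\rho\sum_{r\ge1}\Phi^r(v-w)\\
&=\kappa m-\frac\omega\beta\,G(w-v).
\end{align*}
Now $\omega(w-v)=m-v=\kappa\beta L_0m$. Therefore
\[
\Psi(g)=\kappa G(L-L_0)m=\kappa(Lm)_j\,Ge_j .
\]
It remains to compute $(Lm)_j$. From $w-m=(1-\omega)(w-v)=\alpha L_0m$ we get $m=Rw+\alpha(Lm)_jRe_j$. Applying $e_j^\top L$ and using $\alpha LR=I-R$ yields $R_{jj}(Lm)_j=(LRw)_j$.
\end{proof}

\begin{lemma}\label{lem:strength}
$\chi(\Sigma e_j)\ge q_j/16$.
\end{lemma}

\begin{proof}
In steady state let $f=(Ry)_j$ and $f'=(LRy)_j$, so that $y_j=f+\alpha f'$. Then
\[
R_{jj}\,\chi(\Sigma e_j)=\E[f'y_j]=\E[ff']+\alpha\E[f'^2].
\]
Since $L$ and $R$ commute, $\E[f(1)-f(0)\mid x(0)]=-\beta f'(0)$. By stationarity,
\[
\E[(f(1)-f(0))^2]=2\beta\,\E[ff'].
\]
Suppose that $\beta\le1/2$. Lemma~\ref{lem:basic}(b) gives $\E[ff']\ge(1-\beta)R_{jj}^2q_j/2$, and so $\chi(\Sigma e_j)\ge q_j/8$.

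Suppose that $\beta>1/2$. Then $\alpha\le2\beta$, and
\[
\beta q_j=\E[(y_j(1)-y_j(0))^2]\le4\beta\E[ff']+8\alpha^2\E[f'^2]\le16\beta R_{jj}\,\chi(\Sigma e_j).
\]
The claim follows because $R_{jj}\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{app:C}

Let $\phi=\E[(1-\beta/\tau)^{t_1-t_0}]$. Summing the geometric series gives $1/(1-\phi)\le\tau(1+\rho/\beta)\le M$. With $\eta=e^{-\ell/\tau}$, we therefore have
\[
\phi^M\le\eta,\qquad\|\Phi^r\|_\infty\le\tau\phi^r .
\]
Put $B^2=\nu^3\ell/(1-\beta)\ge1$. Let $\Theta\ge2$ be the argument of the logarithm in $\ell$. Then $\eta=\Theta^{-C_0}$, while $\tau$, $\nu$, $1/(q\epsilon)$ and $B/\sqrt{C_0}$ are bounded by fixed powers of $\Theta$. So, for any small absolute constant $c_0$, we can fix $C_0$ such that
\begin{equation}\label{eq:eta}
B\tau^2\nu\sqrt\eta\le c_0\,q\,\epsilon .
\end{equation}
The constants $C$ in Steps 1--4 do not depend on $C_0$. Write $F_s=Z_s\,\pi^\top x(t_s)$.

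\medskip\noindent\emph{Step 1: size of the instrument.}
We have
\[
Z_s=a_0g_s+(a_1p-a_2)g_{s-1}+\Big[a_1(S_{s-1}-p)g_{s-1}+a_3\sum_{r=2}^M(S_{s-r}-p)g_{s-r}\Big].
\]
The terms in the bracket are orthogonal, because $S_r$ is independent of the history up to $t_r$. Moreover $a_0\le1$, $|a_1p-a_2|\le3\nu$, $a_1\le2a_3$, and
\[
Ma_3^2\,p(1-p)=M\Big(\frac\omega\rho\Big)^2\frac{\beta}{\rho(1-\beta)}\le2B^2 .
\]
Hence
\begin{equation}\label{eq:Z}
\|Z_s\|_2\le CB\max_{s-M\le r\le s}\|g_r\|_2 .
\end{equation}
The same bound holds with any adapted sequence in place of $(g_r)$.

\medskip\noindent\emph{Step 2: forgetting.}
Start two trajectories at $t_0$ from arbitrary states, with the same draws and sampling times. They have the same flags. By Lemma~\ref{lem:basic}(a) and boundedness, $\|x_i(t_r)-x_i'(t_r)\|_2\le C(\tau\phi^r)^{1/2}$. The variable $Z_s$ involves only the snapshots $s-2M,\dots,s$. Applying \eqref{eq:Z} to $g-g'$ and to $g$, we obtain
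\begin{equation}\label{eq:forget}
\|Z_s-Z_s'\|_2+\E|F_s-F_s'|\le CB(\tau\phi^r)^{1/2}\qquad\text{for }s=2M+r,\ r\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: mean in steady state.}
By stationarity, $\E F_s$ is $\pi^\top\Psi(g_0)$ with the terms $r>M$ removed. Since $a_3p(1-p)=\beta/\rho$, these terms add up to at most
\[
C\frac\beta\rho\sum_{r>M}\tau\phi^{r-1}\le C\tau^2\nu\eta .
\]
For $g_0$ we have $w=\Sigma e_j-\Phi^M\Sigma e_j$. Lemma~\ref{lem:strength} and \eqref{eq:eta} give $\chi(w)\ge q_j/16-4\tau\eta\ge q_j/32$. Put $\psi=\kappa\chi(w)G_{jj}$, which does not depend on $\pi$. By Lemma~\ref{lem:id},
\[
\psi\ge q_j/32,\qquad|\E F_s-h\psi|\le Cc_0q_j\epsilon .
\]

\medskip\noindent\emph{Step 4: variance in steady state.}
Lemma~\ref{lem:basic}(c) with $k=\lceil\ell/\beta\rceil$ gives $\|g_s\|_2^2\le4\Sigma_{jj}\le C\ell^2q_j$. Thus $\E F_s^2\le\E Z_s^2\le CB^2\ell^2q_j$, which bounds the covariances at lags up to $3M$. Conditioning on the history up to $t_0$ and using \eqref{eq:forget} gives
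\[
|\Cov(F_0,F_{2M+r})|\le CB^2(\tau\phi^r)^{1/2}.
\]
The sum of these bounds over $r>M$ is at most $CB^2M\sqrt{\tau\eta}\le CB^2Mq_j$. Therefore the average of $N_0$ consecutive terms $F_s$ has variance at most $CMB^2\ell^2q_j/N_0$.

\medskip\noindent\emph{Step 5: conclusion.}
Condition on the history up to the first snapshot of a block, and couple the trajectory with a stationary one. In the last $N_0$ snapshots of the block, \eqref{eq:forget} applies with $r\ge M$. The terms $Z_s(X_s-\pi^\top x(t_s))$ are orthogonal, with second moments at most $CB^2\ell^2q_j$. Hence
\[
\E\Big|\frac1{N_0}\sum_sZ_sX_s-h\psi\Big|\le CB\ell\sqrt{\frac{Mq_j}{N_0}}+Cc_0q_j\epsilon .
\]
The right side is at most $q_j\epsilon/2048$ if $c_0$ is small and $N_0\ge C_2MB^2\ell^2/(q\epsilon^2)$. The last condition follows from \eqref{eq:upper}, because $(1+\rho/\beta)\nu^3\le16(\rho/\beta+(\beta/\rho)^3)$.

The same estimate applies to the denominator of \eqref{eq:ratio}, with $\pi=e_j$ and $h=1$. By Markov's inequality, both errors are at most $q_j\epsilon/128$ with conditional probability at least $7/8$. Since $\psi\ge q_j/32$ and $0\le h\le1$, the ratio is then within $\epsilon$ of $h$. The probability that at least half of $k$ blocks fail is at most $2^k8^{-k/2}=2^{-k/2}$. This proves the theorem.\qed

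\begin{proof}[Proof of Corollary~\ref{cor}]
By a union bound, with probability at least $1-\delta$ all the estimates are within $\epsilon/(8k\tau)$ of their targets. Let $h_K=\pi^\top H_{\V K}$, $E=\widehat H_{KK}-H_{KK}$ and $e=\widehat h_K-h_K$. Then $\|E\|_\infty$ and $\|e\|_1$ are at most $\epsilon/(8\tau)$. Proposition~\ref{prop:int} gives $\|\widehat H_{KK}^{-1}\|_\infty\le4\tau$ and $\|h_KH_{KK}^{-1}\|_1\le1$. The error equals $(e-h_KH_{KK}^{-1}E)\widehat H_{KK}^{-1}$, so its norm is at most $\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:D}

Put $b=1-\beta$. In each part we construct two networks whose values of $H_{ij}$ differ by more than $2\epsilon$. The laws of their data must then be at total variation distance at least $1/2$. We use Pinsker's inequality, $\mathrm{TV}^2\le\KL/2$.

All the networks contain the core of Example~\ref{ex:sync}. Let $\xi_o,\xi_j,\xi_{j'}\in\{\pm1\}$ be its opinions divided by $\sqrt q$. Each activation of $o$ draws a fresh uniform sign, so $\E[\xi_o(t)\xi_o(t+k)]=b^{|k|}$. Also $\xi_j(t)=\xi_o(t-T)$ and $\xi_{j'}(t)=\xi_o(t-T')$, where $T,T'\ge1$ are independent geometric variables with parameter $\beta$. Hence
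\[
q_j=2q(1-\E b^T)=\frac{2q}{1+b}\ge q,\qquad\Prob(\xi_j\ne\xi_{j'})\le\Prob(T\ne T')\le2b .
\]

\subsection*{Part (a)}

Take Example~\ref{ex:sync} with $r=1/2\pm2\epsilon$; here $\|G\|_\infty=4$. Reveal all sampling times, all activations and the trajectory of the core. Consider the activations of $i$, from the last one before $t_1$ until $t_N$, and reveal her partner at those where $x_j\ne x_{j'}$. This determines all opinions between $t_1$ and $t_N$.

The expected number of revealed partners is at most $2b(1+\beta N/\rho)$, and each contributes at most $66\epsilon^2$ to the divergence. So $132\,b\epsilon^2(1+\beta N/\rho)\ge1/2$. Since $132\epsilon^2<1/4$, the claim follows.

\subsection*{Part (b)}

The idea is to delay the effect of $j$ far beyond the length of a typical silence, and to imitate what remains visible by means of the twin $j'$.

\medskip\noindent\emph{The two networks.}
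Let $\vartheta=1-\E b^{|T-T'|}$, so that $0\le\vartheta\le\min\{1,2b\}$, and put
\[
\zeta(t)=\xi_j(t)-(1+\vartheta)\xi_{j'}(t),\qquad\Gamma(k)=\E[\zeta(t+k)\xi_j(t)].
\]
We have $\E[\xi_{j'}(t+k)\xi_j(t)]=\E b^{|k+T-T'|}$, an even function of $k$. The autocorrelation of $\xi_j$ exceeds it by $\vartheta b^{|k|}$. Indeed, for $k\ge0$, the two products have the same conditional mean if the agent read at $t+k$ was active in $[t,t+k)$. Otherwise, which has probability $b^k$, their conditional means are $1$ and $1-\vartheta$. Thus $\Gamma(k)=\vartheta\,(b^{|k|}-\E b^{|k+T-T'|})$, and
\begin{equation}\label{eq:Gamma}
\sum_{k\in\mathbb Z}\Gamma(k)=0,\qquad\sum_{k\in\mathbb Z}|\Gamma(k)|\le\frac{8b}{\beta},\qquad|\Gamma(k)|\le Ce^{-\beta|k|/2},\qquad\E\zeta^2\le12b .
\end{equation}

Attach to the core a line of $d$ agents, ending with $i$. Each has her predecessor as only partner, with weight one. All have susceptibility one except $i$, and $u_i=0$.
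\begin{itemize}
\item In network 1 the line is fed by $j$, and $\lambda_i=3\epsilon$. Then $H_{ij}=3\epsilon$.
\item In network 2 it is fed by $j'$, and $\lambda_i=3\epsilon(1+\vartheta)$. Then $H_{ij}=0$.
\end{itemize}
In both, $\|G\|_\infty\le d+3$. Drive them with the same draws, and let $\epsilon_1=3\epsilon\sqrt q$. In network $a$ we have $x_i(t_s)=\epsilon_1m^a_s$, where
\[
m^1_s=\xi_j(t_s-U_s),\qquad m^2_s=(1+\vartheta)\,\xi_{j'}(t_s-U_s).
\]
For each $s$, the delay $U_s$ is a sum of $d$ independent geometric variables with parameter $\beta$, and is independent of the core and of the sampling times. The opinions and flags of the source, which we denote collectively by $\Xi$, are the same in both networks.

\medskip\noindent\emph{Reduction to two lemmas.}
The divergence between two $\pm1$ variables with means $v,v'\in[-1/2,1/2]$ is at most $2(v-v')^2$. Let $\mathsf P_a$ be the law of the data in network $a$, and put $\varpi=3d\rho/\beta$. It suffices to show that
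\begin{equation}\label{eq:TV}
\mathrm{TV}(\mathsf P_1,\mathsf P_2)^2\le CN\epsilon_1^2\,b\,\varpi^3 .
\end{equation}
By convexity, $\KL(\mathsf P_1\|\mathsf P_2)\le2N\epsilon_1^2\E\zeta^2$. This gives \eqref{eq:TV} when $\varpi>1/4$, so from now on we assume $\varpi\le1/4$.

\begin{lemma}\label{lem:first}
$\big\|\E[m^1_s-m^2_s\mid\Xi]\big\|_2^2\le Cb\varpi^3$.
\end{lemma}

\begin{lemma}\label{lem:second}
In network $a$, $\big\|\E[m^a_s\mid\Xi,X_1,\dots,X_{s-1}]-\E[m^a_s\mid\Xi]\big\|_2^2\le Cb\varpi^3$.
\end{lemma}

Let $\mathsf Q_a$ be the law under which $\Xi$ is unchanged and the answers are, given $\Xi$, independent with means $\epsilon_1\E[m^a_s\mid\Xi]$. By the chain rule and the two lemmas, $\KL(\mathsf Q_1\|\mathsf Q_2)$, $\KL(\mathsf P_1\|\mathsf Q_1)$ and $\KL(\mathsf P_2\|\mathsf Q_2)$ are all at most $CN\epsilon_1^2b\varpi^3$. Pinsker's inequality and the triangle inequality give \eqref{eq:TV}.

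\medskip\noindent\emph{Conventions for the proofs of the lemmas.}
Call a quantity \emph{negligible} if it is at most $Ce^{-cd}$. Since $\varpi\ge1/\nu$, we can choose $C_1$ so that all negligible quantities below are at most $\min\{b\varpi^3,10^{-3}\}$. Fix $s$, and put $D=d/\beta$ and $t^*=t_s-U_s$. Call a gap \emph{short} if its length is at most $3D$, and \emph{long} otherwise. A gap is short with probability at most $\varpi$. We use three facts.
\begin{itemize}
\item[(F1)] By Chernoff's bound, $U_s\in[D/2,2D]$ outside an event of negligible probability.
\item[(F2)] Call a stretch of steps \emph{refreshing} if $o$ is active in it, and both $j$ and $j'$ are active later in it. A given stretch of $\lfloor D/10\rfloor$ steps fails to be refreshing with negligible probability. At the end of a refreshing stretch, the three signs of the core are functions of the draws made in the stretch. Hence portions of the core trajectory that are $D/10$ steps apart are independent, up to a negligible error in total variation.
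\item[(F3)] The pairs $z_r=(\xi_o(t_r),\xi_j(t_r))$ form a Markov chain. Its stationary law $\mu$ gives mass at least $1/8$ to each of the four states, because $0\le\E b^T\le1/2$. By (F2), from any state, the probability that the next gap is long, is not silent, and ends in a prescribed state is at least $1/12$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $Y=m^1_s-m^2_s=\zeta(t^*)$, and note that $|Y|\le3$. Let $\gamma_r=t_{s-r+1}-t_{s-r}$. Let $\mathcal G$ be generated by all the flags, all the gap lengths except $\gamma_1$ and $\gamma_2$, all the $z_r$ with $r\ne s-1$, and $\xi_j(t_{s-1})$. It contains $\Xi$, so it suffices to bound $\|\E[Y\mid\mathcal G]\|_2^2$.

We first make an observation. Let $E$ be an event determined by the activations and sampling times, on which no snapshot lies within $D/10$ of $t^*$. Then $\E[Y\1_E\mid\mathcal G]$ is negligible in $L^2$. Indeed, suppose that the stretches on both sides of $t^*$ are refreshing. Then $Y$ is a linear combination of signs drawn by $o$ that neither $o$ nor $j$ holds at any snapshot. Given the activations, the sampling times and $\mathcal G$, these signs have mean zero.

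We split $Y$ according to four events.

\smallskip\noindent\emph{Case 1: $\gamma_1$ is long.} By (F1) and the observation, the contribution is negligible.

\smallskip\noindent\emph{Case 2: $\gamma_1,\gamma_2$ are short and both silent.} Outside an event of negligible probability, $\gamma_1+\gamma_2\le D/4$. If $\gamma_3$ is long, (F1) and the observation apply again. The remaining part has squared norm at most
\[
\E[Y^2\,\1\{\gamma_1,\gamma_2,\gamma_3\text{ short}\}]\le12b\varpi^3,
\]
because $Y$ is independent of the gaps.

\smallskip\noindent\emph{Case 3: $\gamma_1,\gamma_2$ are short and not both silent.} Call this event $E$. Given all the $z_r$ and all the flags, the gap lengths are independent. By (F3), a gap that is not silent is then short with conditional probability at most $12\varpi$. Hence $\Prob(E\mid\mathcal G)\le12\varpi$. The conditional Cauchy--Schwarz inequality gives
\[
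\|\E[Y\1_E\mid\mathcal G]\|_2^2\le12\varpi\,\E[Y^2\,\1\{\gamma_1,\gamma_2\text{ short}\}]\le144\,b\varpi^3 .
\]

\smallskip\noindent\emph{Case 4: $\gamma_1$ is short and $\gamma_2$ is long.} Call this event $E$. By (F1) and (F2), after a negligible modification $Y\1_E$ is a function of $U_s$ and of the randomness between $t_{s-2}$ and $t_s$. By the Markov property, we may therefore replace $\mathcal G$ by the finite partition generated by
\[
z_{s-2},\quad S_{s-2},\quad\xi_j(t_{s-1}),\quad S_{s-1},\quad z_s .
\]
Let $O$ be an atom, with $z_{s-2}=z$, $\xi_j(t_{s-1})=\sigma$ and $z_s=z'$. Put $c_O=\sigma\mu(z)\mu(z')/2$ if both flags of $O$ vanish, and $c_O=0$ otherwise. We claim that for $k\le3D$, any long $\gamma_2$, and $k'\in[D/2,2D]$,
\begin{equation}\label{eq:atom}
\E[Y\1_O\mid\gamma_1=k,\ \gamma_2,\ U_s=k']=c_O\,\Gamma(k-k')+\text{negligible}.
\end{equation}
Here $t^*-t_{s-1}=k-k'$, and both $t^*$ and $t_{s-1}$ come at least $D$ steps after $t_{s-2}$. There are two possibilities.
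\begin{itemize}
\item If $k>D/4$, both times also precede $t_s$ by at least $D/4$ steps. By (F2), up to negligible errors, both flags vanish and the variables $z_{s-2}$, $(Y,\xi_j(t_{s-1}))$, $z_s$ are independent. Since $\1\{\xi_j=\sigma\}=(1+\sigma\xi_j)/2$ and $\E\zeta=0$, we get \eqref{eq:atom}.
\item If $k\le D/4$, then $t^*$ is at least $D/4$ steps away from every snapshot. The left side of \eqref{eq:atom} is negligible by the argument of the observation, and $\Gamma(k-k')$ is negligible by \eqref{eq:Gamma}.
\end{itemize}
Averaging \eqref{eq:atom} over $\gamma_1$ produces the sum
\[
\sum_{1\le k\le3D}\rho(1-\rho)^{k-1}\,\Gamma(k-k').
\]
By \eqref{eq:Gamma}, replacing $(1-\rho)^{k-1}$ by $1$ changes it by at most $8b\varpi\rho/\beta\le3b\varpi^2$. Extending the range to all $k\in\mathbb Z$ then changes it negligibly, because $\rho\le\beta$, and makes it zero. Hence
\[
|\E[Y\1_E\1_O]|\le3|c_O|\,b\varpi^2+\text{negligible}.
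\]
The squared norm to be bounded is $\sum_O\E[Y\1_E\1_O]^2/\Prob(O)$, a sum of at most $128$ terms. If both flags of $O$ vanish, then $\Prob(O)\ge c$ by (F3). Otherwise the term is at most $3|\E[Y\1_E\1_O]|$, which is negligible. The total is at most $Cb^2\varpi^4$ plus a negligible quantity.

\smallskip
Adding the four contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Write $m_s=m_s^a$. Conditioning on the answers $X_r$ with $s-2d<r<s$ reweights the law of the trajectory by $\prod_r(1+\epsilon_1X_rm_r)$, where $|m_r|\le2$. This changes the conditional mean of $m_s$ by at most $Cd\epsilon$. By the assumption on $\epsilon$, we have $d^2\epsilon^2\le b\varpi^3$.

It remains to show that, for $s>2d$, the answers with $r\le s-2d$ have a negligible effect in $L^2$. We use the standard forgetting argument for hidden Markov chains \cite{CMR}. With probability at least $1-4^{-d}$, one of the last $d$ gaps before $t_s$ is long. By (F1) and (F2), after a negligible modification $m_s$ is therefore a function of the randomness after $t_{s-d}$. Its conditional mean, given $\Xi$ and the whole history up to $t_{s-d}$, is then a bounded function of $\Xi$ and $z_{s-d}$.

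Given $\Xi$, the sequence $(z_r)$ is an inhomogeneous Markov chain, and its evolution after $s-2d$ depends on the earlier history only through $z_{s-2d}$. Across a gap that is not silent, its kernel has the form
\[
\frac{Q(z,z')f(z')}{\sum_{z''}Q(z,z'')f(z'')}.
\]
Here $Q(z,z')=\Prob(z_{r+1}=z',\,S_r=0\mid z_r=z)$ lies in $[1/12,1]$ by (F3), and $f\ge0$ is the likelihood of the later source data. Every row thus dominates $1/12$ times the same probability vector, so the kernel contracts oscillations by the factor $11/12$.

Consequently, the two conditional means of the modified $m_s$, with and without the answers $r\le s-2d$, differ by at most $4(11/12)^{n_0}$. Here $n_0$ is the number of gaps between $t_{s-2d}$ and $t_{s-d}$ that are not silent. These $d$ gaps are silent independently, with probability $p\le1/2$. So the difference is negligible in $L^2$.
\end{proof}

\end{appendices}

\end{document}
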